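# Sharp Restart Thresholds for a Three-Term Conjugate Gradient Method for Finite Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-term conjugate gradient method of Hao, Du and Chen contains a Dai–Yuan term whose positive weight $\gamma_k$ decreases to zero. It restarts when the cosine of the angle between its direction and the negative gradient falls below a constant $\Delta$. We determine how far this safeguard can be weakened, by replacing $\Delta$ with a nonincreasing sequence $\Delta_k$. The objectives have Lipschitz gradients and bounded level sets, and the line search constants satisfy $\delta\tau<1$. We prove that $\|g_k\|\to0$ is guaranteed if and only if $\inf\Delta_k>0$, and that $\liminf\|g_k\|=0$ is guaranteed if and only if $\sum\Delta_k^2=\infty$. For convex objectives the exact condition is $\sum\Delta_k=\infty$, which is weaker than Zoutendijk's argument requires. The original method has worst-case complexity $\Theta(\Delta^{-2}\varepsilon^{-2})$. If the restart is removed and the published weights are used, it converges to nonstationary points of a strictly convex quartic from an open set of starting points. The two summability conditions are also exact for the smoothing method for finite minimax problems.

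**Key Words:** finite minimax problem; three-term conjugate gradient method; restart; Armijo-type line search; lower bound

## 1. Introduction

A finite minimax problem asks for a minimizer of $F(x)=\max_{1\le i\le m}f_i(x)$, where the functions $f_i:\mathbb R^n\to\mathbb R$ are smooth. A common approach replaces $F$ by

$$\tilde F(x,t)=t\ln\sum_{i=1}^m\exp\big(f_i(x)/t\big)\tag{1.1}$$

and reduces $t>0$ whenever the gradient of (1.1) is small. Hao, Du and Chen [1] minimize (1.1) by a three-term conjugate gradient method with an Armijo-type line search. Their direction is the modified Polak–Ribière–Polyak (PRP) direction of Zhang, Zhou and Li [2], plus a projected Dai–Yuan term [3] with weight $\gamma_k\to0$. It is discarded if it fails an angle test with a fixed threshold $\Delta$. Their convergence theorems state that $\|g_k\|\to0$ in the smooth case, and that the smoothed gradients have lower limit zero in the minimax case.

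Such safeguards have a long history. Zoutendijk's argument [4] gives $\liminf\|g_k\|=0$ when the squared cosines have an infinite sum. In [5], Powell described how conjugate gradient steps can become short and almost orthogonal to the gradient, and he studied restarts. Examples that limit the convergence theory of PRP-type methods were given in [6, 7]. In [8], an $O(\varepsilon^{-2})$ iteration bound was obtained for suitably restarted methods with Armijo steps, and by [9] this order is sharp for steepest descent. Worst-case rates under exact line search were studied in [10]. A recent three-term method for minimax problems, based on hyperbolic smoothing, is given in [11].

The direction of [2] needs no restart, and the weight of the added term vanishes. One might therefore expect that the test in [1] can be removed, or at least relaxed as $k$ grows. To our knowledge this question has not been settled. We answer it for every positive nonincreasing sequence $\gamma_k\to0$ and every nonincreasing sequence of thresholds $\Delta_k\in[0,1)$. We assume a Lipschitz gradient and a bounded level set. The necessity statements also use $\delta\tau<1$, which holds in all the experiments of [1].

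| Objectives | Conclusion | Necessary and sufficient condition |
|---|---|---|
| general | $\lim\lVert g_k\rVert=0$ | $\inf\Delta_k>0$ |
| general | $\liminf\lVert g_k\rVert=0$ | $\sum\Delta_k^2=\infty$ |
| convex | $\lim\lVert g_k\rVert=0$ | $\sum\Delta_k=\infty$ |
| strongly convex | $\lim\lVert g_k\rVert=0$ | no condition |

Sufficiency in the first two rows is Zoutendijk's argument, and the last row is elementary. The main contributions are sufficiency in the third row and the three necessity statements. We also give a matching complexity lower bound for the unmodified method, and a polynomial example with an open set of bad starting points.

Throughout, $\|\cdot\|$ is the Euclidean norm and $x^{(i)}$ is the $i$-th coordinate of $x$. We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Section 2 states the method and proves the convergence results. Section 3 contains the lower bounds and examples. Section 4 gives some concluding remarks.

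## 2. The method with a variable restart threshold

### 2.1. The smooth case

Let $\Pi_{k+1}$ be the orthogonal projection onto $g_{k+1}^\perp$. Formulas (2.1)–(2.3) of [1] define the trial direction

$$\hat d_{k+1}=-g_{k+1}+a_k\Pi_{k+1}d_k+r_k,\tag{2.1}$$

where

$$a_k=\gamma_{k+1}\frac{\|g_{k+1}\|^2}{y_k^Td_k},\qquad r_k=\frac{(g_{k+1}^Ty_k)d_k-(g_{k+1}^Td_k)y_k}{\|g_k\|^2}.$$

The last two terms of (2.1) are orthogonal to $g_{k+1}$. Hence all directions below satisfy $g_k^Td_k=-\|g_k\|^2$, and

$$c_k=\|g_k\|/\|d_k\|$$

is the cosine of the angle between $d_k$ and $-g_k$.

**Algorithm 2.1**

*Step 0.* Fix $\delta,\tau>0$, $\sigma\in(0,1)$, a positive nonincreasing sequence $\gamma_k\to0$ and a nonincreasing sequence $\Delta_k\in[0,1)$. Given $x_0$, set $d_0=-g_0$ and $k=0$.

*Step 1.* If $g_k=0$, stop.

*Step 2.* Let $\tau_k$ be the largest of $\tau,\sigma\tau,\sigma^2\tau,\dots$ for which $s_k=\tau_kc_k^2d_k$ satisfies

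$$f(x_k+s_k)-f(x_k)\le-\delta\|s_k\|^2.\tag{2.2}$$

Set $x_{k+1}=x_k+s_k$.

*Step 3.* If $\hat d_{k+1}$ is defined and $\|g_{k+1}\|\ge\Delta_{k+1}\|\hat d_{k+1}\|$, set $d_{k+1}=\hat d_{k+1}$. Otherwise restart with $d_{k+1}=-g_{k+1}$. Increase $k$ and go to Step 1.

Thus $c_k\ge\Delta_k$. For $\Delta_k\equiv\Delta$ this is Algorithm 2.1 of [1] with zero stopping tolerance. The restart when $y_k^Td_k=0$ is our convention, and none of our examples uses it. We consider runs that do not stop, under the assumptions of [1]:

**(A1)** The level set $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded.

**(A2)** $f$ is continuously differentiable, and $\nabla f$ is $L$-Lipschitz on an open convex set $\Omega\supset\mathcal L$.

Put $f^*=\min f$, $\underline\tau=\min\{\tau,\sigma/(\delta+L/2)\}$ and $S_N=1+\sum_{k<N}\Delta_k^2$.

**Lemma 2.1** Under (A1) and (A2), we have $\underline\tau\le\tau_k\le\tau$ and

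$$f(x_k)-f(x_{k+1})\ge\delta\underline\tau^2c_k^2\|g_k\|^2.\tag{2.3}$$

Moreover, with $\kappa=L\tau$,

$$\|y_k\|\le\kappa c_k\|g_k\|.\tag{2.4}$$

*Proof.* Let $s=\theta c_k^2d_k$ with $0<\theta\le1/(\delta+L/2)$. As long as the segment from $x_k$ to $x_k+s$ lies in $\Omega$,

$$f(x_k+s)-f(x_k)\le-(1/\theta-L/2)\|s\|^2\le-\delta\|s\|^2.$$

The segment then lies in the compact set $\mathcal L$, so it cannot reach the boundary of $\Omega$. Hence all these values of $\theta$ are acceptable, and $\tau_k\ge\underline\tau$. Both inequalities now follow from $\|s_k\|=\tau_kc_k\|g_k\|$. □

The next lemma is algebraic. Its second part says that, when the cosines are small and the curvature is positive, the vector

$$e_k=(d_k+g_k)/\|d_k\|$$

turns very slowly. Note that $e_k\perp g_k$ and $\|e_k\|^2=1-c_k^2$.

**Lemma 2.2** Suppose that (2.4) holds at index $k$.

(i) If $y_k^Td_k\ne0$, then $\|r_k\|\le2\kappa\|g_{k+1}\|$ and

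$$\frac{\|\hat d_{k+1}\|}{\|g_{k+1}\|}\le1+2\kappa+\frac{(1+\kappa)\gamma_{k+1}\|g_k\|^2}{c_k\,|y_k^Td_k|}.\tag{2.5}$$

(ii) If $y_k^Td_k\ge0$, then, with $C$ depending only on $\kappa$,

$$\|e_{k+1}-e_k\|\le C\big(\gamma_{k+1}c_{k+1}+c_k^2+c_{k+1}^2\big).\tag{2.6}$$

*Proof.* Part (i) follows from $\|y_k\|\|d_k\|\le\kappa\|g_k\|^2$ and $\|g_{k+1}\|\le(1+\kappa)\|g_k\|$.

For (ii), omit the index $k$, mark the index $k+1$ by a prime, and write $\gamma=\gamma_{k+1}$ and $\Pi=\Pi_{k+1}$. Scale so that $\|g\|=1$. Since $\|e'-e\|\le2$, we may assume that $c$, $c'$ and $\gamma c'$ are below a small constant depending on $\kappa$. In particular there is no restart, and $a>0$.

We have $\|d\|=1/c$, $\|g'\|=1+O(c)$, $b:=g'^Ty=O(c)$ and $g'^Td=O(1)$. Since $r=\Pi r$, the vector $w'=d'+g'$ satisfies

$$w'=(a+b)\Pi d-(g'^Td)\Pi y=(a+b)\Pi d+O(c).\tag{2.7}$$

Here $\|w'\|\ge1/(2c')$ and $\|b\Pi d\|=O(1)$. Therefore $\|a\Pi d\|\ge1/(4c')>\|b\Pi d\|$, which gives $a+b>0$ and $a\ge c/(4c')$.

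For the unit vector $u=cd=e-cg$, we obtain $y^Tu=c\gamma\|g'\|^2/a=O(\gamma c')$. Consequently

$$g'^Te=y^Te=y^Tu+c\,y^Tg=O(\gamma c'+c^2).$$

Also $\Pi g=-\Pi y=O(c)$. Hence $\Pi u=e+O(\gamma c'+c^2)$. As $\|e\|=1+O(c^2)$, the same estimate holds for $\Pi u/\|\Pi u\|$.

By (2.7) and $a+b>0$, we have $w'/\|w'\|=\Pi u/\|\Pi u\|+O(cc')$. Finally, $e'=\sqrt{1-c'^2}\,w'/\|w'\|$, and (2.6) follows. □

**Theorem 2.1** Under (A1) and (A2), for every $N\ge1$,

$$\min_{k<N}\|g_k\|^2\le\frac{2(f(x_0)-f^*)}{\delta\underline\tau^2S_N}.\tag{2.8}$$

If $\sum\Delta_k^2=\infty$, then $\liminf\|g_k\|=0$. If $\inf\Delta_k>0$, or if $f$ is strongly convex on $\Omega$, then $\|g_k\|\to0$.

*Proof.* By (2.3), $\delta\underline\tau^2\sum c_k^2\|g_k\|^2\le f(x_0)-f^*$. Together with $c_k\ge\Delta_k$, this proves the two assertions about $\Delta_k$. Since $c_0=1$, we have $\sum_{k<N}c_k^2\ge S_N/2$, which gives (2.8).

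If $f$ is strongly convex with modulus $\omega$, then $y_k^Td_k\ge\omega\underline\tau\|g_k\|^2$. By (2.5),

$$\frac1{c_{k+1}}\le1+2\kappa+\frac{(1+\kappa)\gamma_{k+1}}{\omega\underline\tau}\cdot\frac1{c_k}.$$

As $\gamma_k\to0$, the sequence $1/c_k$ is bounded, and so $\|g_k\|\to0$. □

For convex functions we can go beyond Zoutendijk's condition. By Lemma 2.2, a stalled run moves almost along a straight line, and it cannot do so for long inside a bounded level set.

**Theorem 2.2** Let $f$ be convex and satisfy (A1) and (A2). There is a constant $C$, independent of $\{\Delta_k\}$, such that for all $0\le K<N$,

$$f(x_N)-f^*\le C\Big[\gamma_K+\Big(\sum_{k=K}^{N-1}\Delta_k\Big)^{-1/2}\Big].\tag{2.9}$$

In particular, if $\sum\Delta_k=\infty$, then $f(x_k)\to f^*$ and $\|g_k\|\to0$.

*Proof.* Let $x^*$ be a minimizer, $D$ the diameter of $\mathcal L$, and $h_k=f(x_k)-f^*>0$. Convexity gives $h_k\le D\|g_k\|$. By (2.3), $1/h_{k+1}-1/h_k\ge\delta\underline\tau^2c_k^2/D^2$. Therefore

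$$\sum_{k<N}c_k^2\le\frac{D^2}{\delta\underline\tau^2h_N}.\tag{2.10}$$

Set $W_k=e_k^T(x_k-x^*)$, so that $|W_k|\le D$. For $k<N$,

$$\begin{aligned}W_{k+1}-W_k&=(1-c_k^2)\|s_k\|+(e_{k+1}-e_k)^T(x_{k+1}-x^*)\\&\ge\frac{\underline\tau h_N}{D}\,c_k-Dc_k^2-D\|e_{k+1}-e_k\|.\end{aligned}$$

Convexity also gives $y_k^Td_k\ge0$, so (2.6) applies. Sum over $K\le k<N$ and put $Z=\sum_{k=K}^{N-1}c_k$. Using (2.10), $c_N\le1$ and $h_N\le h_0$, we obtain

$$h_NZ\le C'(\gamma_KZ+1/h_N),$$

where $C'$ does not depend on $K$, $N$ or $\{\Delta_k\}$. Thus either $h_N\le2C'\gamma_K$ or $h_N^2Z\le2C'$. This proves (2.9).

If $\sum\Delta_k=\infty$, let $N\to\infty$ and then $K\to\infty$ to get $h_N\to0$. Every accumulation point of the bounded sequence $\{x_k\}$ is then a minimizer, so $\|g_k\|\to0$. □

### 2.2. Finite minimax problems

**Algorithm 2.2** Fix also $t_0,\nu>0$ and $\sigma_1\in(0,1)$. At iteration $k$, perform Step 2 of Algorithm 2.1 on $\tilde F(\cdot,t_k)$, with $g_k=\nabla_x\tilde F(x_k,t_k)$. Set $t_{k+1}=\sigma_1t_k$ if $\|\nabla_x\tilde F(x_{k+1},t_k)\|<\nu t_k$, and $t_{k+1}=t_k$ otherwise. Then perform Step 3. If $g_k=0$, take $x_{k+1}=x_k$, update $t_k$ by the same rule, and restart.

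This is the smoothing method of [1] with a variable threshold.

**Theorem 2.3** Let the $f_i$ have locally Lipschitz gradients, and let $F$ have bounded level sets. Suppose that one of the following holds:

(i) $\sum\Delta_k^2=\infty$;

(ii) all $f_i$ are convex and $\sum\Delta_k=\infty$;

(iii) all $f_i$ are affine, or all are strongly convex.

Then $t_k\to0$ and $\liminf\|\nabla_x\tilde F(x_{k+1},t_k)\|=0$.

*Proof.* It suffices to show that $t_k$ is reduced infinitely often. Otherwise $t_k=\bar t$ and $\|g_k\|\ge\nu\bar t$ for all large $k$. The function $f=\tilde F(\cdot,\bar t)\ge F$ satisfies (A1) and (A2) with a bounded $\Omega$. The tail of the sequence is a run of Algorithm 2.1 on $f$, except that its first direction need not be the negative gradient. That property was used only for (2.8).

In case (ii), $f$ is convex. In case (iii), it is strongly convex on $\Omega$. For strongly convex $f_i$, this follows by subtracting a common quadratic. For affine $f_i$, the matrix $\bar t\,\nabla^2f$ is a covariance matrix of the vectors $\nabla f_i$ with positive weights. These vectors lie in no affine hyperplane, because $F$ has bounded level sets, so the matrix is positive definite.

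In every case, Theorem 2.1 or Theorem 2.2 gives $\liminf\|g_k\|=0$, a contradiction. □

## 3. Lower bounds and examples

Throughout this section we assume $\delta\tau<1$. Replacing $(f,\tau,\delta)$ by $(\tau f,1,\tau\delta)$ does not change the iterates, so in the proofs we take $\tau=1$ and $\delta<1$.

### 3.1. Prescribed runs

As in [6, 9], we first prescribe the gradients and then find a function that has them. A *run* is a sequence obtained from a point $x_0$ and freely chosen nonzero vectors $g_k$ by the rules $d_0=-g_0$, $s_k=c_k^2d_k$ and Step 3. Along a run, $g_k^Ts_k=-\|s_k\|^2$.

Suppose that $\nabla f(x_k)=g_k$ for all $k$, and that $\nabla f$ has Lipschitz constant at most $2(1-\delta)$. Then every first trial step satisfies (2.2), so Algorithm 2.1 reproduces the run.

For planar runs we identify $\mathbb R^2$ with $\mathbb C$ and write $a\times b=\operatorname{Im}(\bar ab)$. Define real numbers $z_k,\lambda_k,\mu_k$ by

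$$d_k=-(1+\mathrm iz_k)g_k,\qquad y_k=(\lambda_k+\mathrm i\mu_k)s_k.$$

Then $c_k=(1+z_k^2)^{-1/2}$ and $s_k=-g_k/(1-\mathrm iz_k)$.

**Lemma 3.1** In a planar run with $\lambda_k\neq0$, the trial direction (2.1) corresponds to

$$z_{k+1}=\gamma_{k+1}\frac{s_k\times g_{k+1}}{y_k^Ts_k}+\frac{s_k\times y_k}{\|s_k\|^2}=\gamma_{k+1}\frac{z_k+\mu_k}{\lambda_k}+\mu_k.\tag{3.1}$$

*Proof.* Apply the identity $(g^Ta)b-(g^Tb)a=(a\times b)\,\mathrm ig$ to the last two terms of (2.1). Then use $s_k=c_k^2d_k$, $\|s_k\|=c_k\|g_k\|$ and $s_k\times g_k=z_k\|s_k\|^2$. □

When $d_k=-g_k$, two kinds of step are available.

- A *straight step* takes $g_{k+1}=\varrho g_k$ with $\varrho>0$ and $\varrho\ne1$. It gives $d_{k+1}=-g_{k+1}$.
- A *turning step* takes $g_{k+1}=(1-\lambda-\mathrm i\mu)g_k$ with $\lambda>0$ and $\mu=\lambda z/(\lambda+\gamma_{k+1})$. It gives $z_{k+1}=z$, for any prescribed $z$ that passes the angle test. Here $\lambda+\mathrm i\mu\to0$ as $\lambda\to0$.

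A *launch* consists of $K-1$ straight steps with $\varrho=1-\lambda$, followed by a turning step with the same $\lambda$. By the choice of $g_0$, it reaches any prescribed $g_K\ne0$ and any $z_K$ that passes the angle test. As $\lambda\to0$, all its gradients tend to $g_K$.

We use the following theorem of Azagra, Le Gruyer and Mudarra [12]; see [13] for finite data. Suppose that the triples $(x_k,g_k,\varphi_k)$ satisfy

$$\varphi_i-\varphi_j-g_j^T(x_i-x_j)\ge\frac{\|g_i-g_j\|^2}{2M}\quad\text{for all }i,j.\tag{3.2}$$

Then the convex envelope of

$$x\mapsto\inf_k\Big\{\varphi_k+g_k^T(x-x_k)+\frac M2\|x-x_k\|^2\Big\}$$

has an $M$-Lipschitz gradient, and it has value $\varphi_k$ and gradient $g_k$ at each $x_k$.

**Lemma 3.2** Let $(x_k,g_k,\varphi_k)$ be a bounded sequence.

(i) If (3.2) holds, the data are interpolated by a coercive convex function with $2M$-Lipschitz gradient.

(ii) Suppose that, for some $H>0$ and all $i,j$,

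$$\|g_i-g_j\|\le H\|x_i-x_j\|,\qquad|\varphi_i-\varphi_j-g_j^T(x_i-x_j)|\le H\|x_i-x_j\|^2.\tag{3.3}$$

Then the data are interpolated by a coercive function $f$ with $20H$-Lipschitz gradient and $f\ge\inf_k\{\varphi_k-\|g_k\|^2/(18H)\}$.

*Proof.* Let $B$ be a ball containing all $x_k$. For (i), add $\frac M2\operatorname{dist}(x,B)^2$ to the envelope.

For (ii), add the values and gradients of $Q(x)=2H\|x\|^2$ to the data. The new data satisfy (3.2) with $M=13H$. Their paraboloids are

$$Q(x)+\varphi_k+g_k^T(x-x_k)+\tfrac92H\|x-x_k\|^2\ \ge\ Q(x)+\varphi_k-\frac{\|g_k\|^2}{18H}.$$

Since $Q$ is convex, the envelope is at least $Q$ plus the stated infimum. Subtract $Q$ and add $H\operatorname{dist}(x,B)^2$. □

Put $T_{ab}=\frac12(g_a+g_b)^T(x_b-x_a)$. Call a pair of indices $(a,b)$ an *$H$-edge* if

$$\|g_b-g_a\|\le H\|x_b-x_a\|,\qquad|\varphi_b-\varphi_a-T_{ab}|\le H\|x_b-x_a\|^2.$$

**Lemma 3.3** Suppose that $i$ and $j$ are joined by a path of $H$-edges whose Euclidean length is $\ell\le\Theta\|x_i-x_j\|$, where $\Theta\ge1$. Then (3.3) holds for this pair, in both orders, with constant $2\Theta^2H$.

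*Proof.* Along the path, all gradients are within $H\ell$ of $g_j$. Summing over the edges gives $|\varphi_i-\varphi_j-g_j^T(x_i-x_j)|\le2H\ell^2$. The hypothesis is symmetric in $i$ and $j$. □

### 3.2. A matching lower bound

Here negative curvature reverses the direction at each step. The iterates zigzag across the gradient and never trigger a restart.

**Theorem 3.1** For each $L>0$ there is $C_1>0$, depending only on $L$, $\delta$, $\tau$ and $\{\gamma_k\}$, with the following property. Let $1\le N\le\infty$ and $S_N<\infty$. Then there are a coercive $f:\mathbb R^2\to\mathbb R$ with $L$-Lipschitz gradient and a point $x_0$ with $f(x_0)-f^*\le1$ such that

$$\|g_k\|^2\ge C_1/S_N\quad\text{for all }k<N.$$

*Proof.* Setting $\Delta_k=0$ for $k\ge N$ does not affect the iterates in question. So assume $N=\infty$ and write $S=S_\infty$. Let $\eta>0$ be small. The constants in $O(\cdot)$ and $\asymp$ below are absolute.

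*Step lengths.* Let $K\ge1$ be the first index with $\gamma_K\le\eta/2$ and $\Delta_K\le1/8$. Then $K\le K_\eta+64S$, where $K_\eta$ depends only on $\eta$ and $\{\gamma_k\}$. For $k\ge K$ define

$$A_K=\tfrac14,\qquad A_{k+1}=\max\{A_k/2,\,2\Delta_{k+1}\},\qquad V_k=\sum_{j\ge0}A_{k+j}\prod_{i=1}^j\frac{\gamma_{k+i}}\eta .$$

Both sequences are positive and nonincreasing, and $A_k\le V_k\le2A_k$. Since $A_{k+1}^2\le A_k^2/4+4\Delta_{k+1}^2$, we get

$$2\Delta_k\le V_k\le\tfrac12,\qquad V_k\le4V_{k+1},\qquad\sum_{k\ge K}V_k^2=O(S).$$

The numbers $q_k=\gamma_{k+1}V_{k+1}=\eta(V_k-A_k)$ decrease to zero and satisfy

$$q_k\le\eta V_k/2,\qquad0\le q_k-q_{k+1}\le\eta(V_k-V_{k+1}).\tag{3.4}$$

*The run.* For $k\ge K$, prescribe

$$g_k=(-1,p_k),\qquad p_k=\sum_{j\ge k}(-1)^jq_j.$$

Then $|p_k|\le q_k$ and $y_k=(0,(-1)^{k+1}q_k)$. Use a launch to reach $g_K$ with $z_K=(-1)^K/V_K$. Take its parameter so small that $\|y_k\|\le\eta\|s_k\|$ and $\|s_k-(1,0)\|\le\eta$ for $k<K$.

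We claim that $v_k=1/z_k$ satisfies

$$v_k=(-1)^kV_k\big(1+O(\eta V_k^2)\big)\qquad(k\ge K).\tag{3.5}$$

Assume only that $V_k/2\le|v_k|\le2V_k$. Since

$$s_k=\frac{v_k}{1+v_k^2}\,(v_k+p_k,\ 1-p_kv_k),$$

formula (3.1) gives

$$(-1)^{k+1}V_{k+1}z_{k+1}=1+p_{k+1}\frac{v_k+p_k}{1-p_kv_k}+V_{k+1}q_k\frac{1+p_k/v_k}{1+p_k^2}=1+O(\eta V_{k+1}^2).$$

For small $\eta$, the new cosine is at least $V_{k+1}/2\ge\Delta_{k+1}$, so there is no restart. This proves (3.5) by induction.

Let $h(V)=V/(1+V^2)$, so that $12/25\le h'\le1$ on $[0,1/2]$. By (3.5),

$$s_k^{(1)}\asymp V_k^2,\qquad s_k^{(2)}=(-1)^kh(V_k)+O(\eta V_k^3).\tag{3.6}$$

Put $\bar s_k=s_k+s_{k+1}$ and $\ell_k(x)=x^{(1)}+(-1)^kx^{(2)}$. For small $\eta$ it follows that

$$\ell_k(s_k)\asymp\|s_k\|\asymp V_k,\qquad\ell_k(\bar s_k)\asymp\|\bar s_k\|\asymp V_k^2+V_k-V_{k+1}.\tag{3.7}$$

*Function values.* For $k\ge K$ let

$$R_k=T_{k,k+1}+T_{k+1,k+2}-T_{k,k+2}=\tfrac12\big[y_k^T\bar s_k-(y_k+y_{k+1})^Ts_k\big].$$

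The vectors $y_k$ are vertical. By (3.4) and (3.6), we can therefore write $R_k=R_k'+R_k''$ with

$$R_k'=O\big(\eta V_k(V_k-V_{k+1})\big),\qquad R_k''=O(\eta V_k^4).$$

Set $E_k=-\sum_{j\ge k}(-1)^{j-k}R_j'$ for $k\ge K$. Then $E_k=O(\eta V_k^2)$ and $E_k+E_{k+1}=-R_k'$. Set $E_k=0$ for $k<K$, and define

$$\varphi_0=0,\qquad\varphi_{k+1}=\varphi_k+T_{k,k+1}+E_k.$$

For $k\ge K$ we have $\varphi_{k+2}-\varphi_k-T_{k,k+2}=R_k''$. By (3.4) and (3.7), all pairs $(k,k+1)$, and all pairs $(k,k+2)$ with $k\ge K$, are $O(\eta)$-edges.

*Interpolation.* Given $i<j$, put $k_0=\max\{i,K\}$. Go from $i$ towards $j$ by single steps up to $k_0$, then by double steps, and finish with at most one single step. By (3.7) and the choice of the launch, the value of $\ell_{k_0}$ on each of these steps is comparable to the length of the step. The path therefore has length $O(\|x_j-x_i\|)$. Lemma 3.3 gives (3.3), with $H$ an absolute multiple of $\eta$.

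The points $x_k$ are bounded, by (3.6) and the alternating series test. Also $\sum|\varphi_{k+1}-\varphi_k|=O(\sum\|s_k\|^2)=O(K+S)$. Fix $\eta$ so small that $20H\le\min\{L,2(1-\delta)\}$. Lemma 3.2(ii) gives a function that reproduces the run, with $\|g_k\|\ge1/2$ and $f(x_0)-f^*\le C_2S$. Here $C_2$ depends only on $\eta$ and $\{\gamma_k\}$.

Finally, replace $f$ by $\theta^2f(\cdot/\theta)$ and $x_0$ by $\theta x_0$, where $\theta^2=1/(C_2S)$. This preserves the Lipschitz constant of the gradient and multiplies all iterates and gradients by $\theta$. □

**Remark 3.1.** Take $\Delta_k\equiv\Delta$, fix $L$, and normalize $f(x_0)-f^*\le1$. By (2.8) and Theorem 3.1, the method of [1] needs $\Theta(\Delta^{-2}\varepsilon^{-2})$ iterations in the worst case to reach $\|g_k\|\le\varepsilon$. This holds for all small $\varepsilon$, uniformly in $\Delta$. With $\gamma_k\equiv0$, (2.5) would give $c_k\ge1/(1+2\kappa)$, and hence $O(\varepsilon^{-2})$ iterations independently of $\Delta$. So the factor $\Delta^{-2}$ is the cost of the Dai–Yuan term, however fast its weight decays.

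### 3.3. A convex example

**Theorem 3.2** If $\sum\Delta_k<\infty$, there are a coercive convex $f:\mathbb R^2\to\mathbb R$ with Lipschitz gradient and a starting point from which Algorithm 2.1 converges to a nonstationary point.

*Proof.* Put $M=1-\delta$ and $v_k=2\Delta_k+2^{-k}$. Choose $K\ge1$ with $\gamma_K<M$ and $\sum_{k\ge K}v_k\le1/10$. Use a launch with parameter $\lambda$ to reach $g_K=-1\in\mathbb C$ and $z_K=1/v_K$. For $k\ge K$ prescribe

$$y_k=\lambda_ks_k,\qquad\lambda_k=\gamma_{k+1}v_{k+1}/v_k\in(0,M).$$

By (3.1), $z_k=1/v_k$ for all $k\ge K$. No restart occurs, because $c_k\ge v_k/2\ge\Delta_k$.

The ratio $g_{k+1}/g_k=1-\lambda_k/(1-\mathrm iz_k)$ is within $v_k$ of $1$. Its argument is $-\vartheta_k$, where $0<\vartheta_k\le2v_k$. Hence $g_k$ has a nonzero limit and $\sum\|s_k\|<\infty$. Moreover,

$$\arg s_k=\arctan z_k-\sum_{j=K}^{k-1}\vartheta_j\in(0,\pi/2-\beta]\qquad(k\ge K),$$

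where $\beta=\min\{\arctan v_K,\vartheta_K\}>0$ does not depend on $\lambda$.

Let $b_k=s_k-y_k/M$. For $k\ge K$, both $y_k$ and $b_k$ are positive multiples of $s_k$. For $k<K$, their arguments tend to zero as $\lambda\to0$, with one exception: $\arg y_{K-1}\to\arctan(z_K/\gamma_K)\in(0,\pi/2)$. For small $\lambda$, all these vectors therefore lie in a sector of angle less than $\pi/2$. Thus $y_l^Tb_k\ge0$ for all $l,k$.

Define $\varphi_0=0$ and $\varphi_{k+1}=\varphi_k+T_{k,k+1}$. For $j<i$, direct expansion gives

$$\varphi_i-\varphi_j-g_j^T(x_i-x_j)-\frac{\|g_i-g_j\|^2}{2M}=\sum_{j\le l<k<i}y_l^Tb_k+\frac12\sum_{j\le k<i}y_k^Tb_k\ge0.$$

If $i$ and $j$ are exchanged on the left, the same formula holds with $y_k^Tb_l$ in place of $y_l^Tb_k$. So (3.2) holds, and Lemma 3.2(i) gives the required function. □

### 3.4. Nonstationary accumulation points for every vanishing threshold

In the next example, the iterates wait near a stationary point until the threshold is very small. They then cross a region of large gradients with almost no decrease of $f$, and this is repeated infinitely often.

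**Theorem 3.3** If $\Delta_k\to0$, there are a coercive $f:\mathbb R^3\to\mathbb R$ with Lipschitz gradient and a starting point for which $\limsup\|g_k\|>0$.

*Proof.* If some $\Delta_k$ is zero, use Theorem 3.1 with $N=\infty$, add $(x^{(3)})^2$, and start in the plane $x^{(3)}=0$. So assume that all $\Delta_k$ are positive.

Fix $\eta=(1-\delta)/160$. Let $G(\xi)=\eta\xi^2(1-\xi)^2$ on $[0,1]$, and $G=0$ elsewhere. Then $|G'|\le\eta$, and $G'$ is $2\eta$-Lipschitz. Put $\epsilon_j=4^{-j}\epsilon_0$, where $\epsilon_0$ is small. The constants in $O(\cdot)$ may depend on $\eta$, but not on $j$ or $\epsilon_0$.

We construct a run with $\|y_k\|\le2\eta\|s_k\|$ for all $k$, so that Lemma 2.2 applies with $\kappa=1$. The run consists of blocks $j=0,1,\dots$, each made of a *crossing* followed by a *transfer*. Block $j$ starts at a point $\hat x_j$. At its first index $k$, there is an orthonormal frame $(U_j^1,U_j^2,U_j^3)$ such that:

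- $g_k$ is a negative multiple of $U_j^3$, and $\big|\|g_k\|-\epsilon_j\big|\le\epsilon_j^2$;
- $e_k$ is a positive multiple of $(-1)^jU_j^1$, and $c_k=\epsilon_j^3$;
- $\gamma_k\le\epsilon_j^3$ and $\Delta_k\le\epsilon_j^3$.

To enter block 0, take $T$ large and $\|g_0\|=(1+\eta)^{-T}\epsilon_0$. Make $T$ straight steps with $\varrho=1+\eta$, and then a turning step with $|\lambda+\mathrm i\mu|\le\epsilon_0$. These steps have total length $O(\epsilon_0)$, and in the estimates below we count them in block 0.

*The crossing.* Write $\epsilon=\epsilon_j$, $U^i=U_j^i$, $u_k=d_k/\|d_k\|$ and $\xi_k=(-1)^j(x_k-\hat x_j)^TU^1$. Prescribe

$$y_k=-\big(G(\xi_{k+1})-G(\xi_k)\big)\big(U^2-(u_k^TU^2)u_k\big)+\lambda_ks_k,\qquad0<\lambda_k\le8\epsilon^3.\tag{3.8}$$

Then $\|y_k\|\le2\eta\|s_k\|$ and $y_k^Td_k=\lambda_k\|g_k\|^2$.

Suppose that $c_k=\epsilon^3$. The cosine of the next trial direction is continuous in $\lambda_k$. By (2.5), it exceeds $\epsilon^3$ at $\lambda_k=8\epsilon^3$. It tends to zero as $\lambda_k\to0$, because $a_k\to\infty$, $r_k$ stays bounded, and $\|\Pi_{k+1}d_k\|\ge\|d_k\|/2$. If $\xi_{k+1}<1$, choose $\lambda_k$ so that this cosine equals $\epsilon^3$. If $\xi_{k+1}\ge1$, choose $\lambda_k$ so small that a restart occurs, and end the crossing.

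We claim that the steps and gradients of the crossing satisfy

$$u_k=(-1)^jU^1+O(\epsilon^2),\qquad g_k=-\epsilon U^3-G(\xi_k)U^2+O(\epsilon^2).\tag{3.9}$$

Suppose that all steps so far satisfy $\epsilon/2\le\|g_l\|\le1$ and $(-1)^ju_l^TU^1\ge1/2$. Their lengths lie between $\epsilon^4/2$ and $\epsilon^3$, and their total length is at most $3$. So there are at most $6\epsilon^{-4}$ of them.

By (2.6), $e_l$ changes by $O(\epsilon^6)$ at each step before the restart. Since $\|u_l-e_l\|=\epsilon^3$, the first estimate of (3.9) holds for these steps, and for the next one if the crossing continues. Summing (3.8) then gives the second estimate at the next iterate. For small $\epsilon_0$, these estimates imply the supposed bounds for the next step, and (3.9) follows by induction.

Thus the crossing is finite. It ends at $\hat x_j+(-1)^jU^1+O(\epsilon^2)$, with $d_k=-g_k=\epsilon U^3+O(\epsilon^2)$.

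*The transfer.* Make straight steps, all of which point in one direction $U^3+O(\epsilon)$, in three stages.

1. Alternate the factors $1-\eta/2$ and $(1-\eta/2)^{-1}$ until the distance travelled exceeds $2^{-j}$.
2. Use the factor $1-\eta/2$ for $T$ steps.
3. Use a constant factor for $T$ further steps, chosen to bring $\|g_k\|$ to $\epsilon_{j+1}$.

For large $T$, the last factor lies in $[1+\eta/2,1+\eta]$. Stages 2 and 3 then have total length $O(\epsilon)$, independently of $T$. Take $T$ so large that $\gamma_k,\Delta_k\le\epsilon_{j+1}^3$ at the end.

Finish with a turning step in the plane spanned by $g_k$ and $U^1$, with $|\lambda+\mathrm i\mu|\le\epsilon_{j+1}$. Choose $z$ so that the new cosine is $\epsilon_{j+1}^3$ and the new vector $e_{k+1}$ is close to $(-1)^{j+1}U^1$. This starts block $j+1$, with

$$U_{j+1}^i=U_j^i+O(\epsilon_j),\qquad\hat x_{j+1}=\hat x_j+(-1)^jU_j^1+2^{-j}U_j^3+O(\epsilon_j).$$

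*Interpolation.* The frames converge. Take their limit as the coordinate axes, and choose the origin so that

$$\hat x_j=\Big(\frac{1-(-1)^j}2,\ 0,\ -2^{1-j}\Big)+O(\epsilon_j).$$

Define $\varphi_{k+1}=\varphi_k+T_{k,k+1}$. Block $j$ has length $O(1)$, and its steps have length $O(\epsilon_j)$. Since $|T_{k,k+1}|\le2\|s_k\|^2$, we may choose $\varphi_0$ so that $\varphi_k=O(\epsilon_j)$ in block $j$.

Let $\psi(x)=-G(x^{(1)})x^{(2)}$. Its gradient is $3\eta$-Lipschitz on the slab $|x^{(2)}|\le1$. By (3.9), the description of the transfer, and $G(1-\xi)=G(\xi)$, every index $k$ in block $j$ satisfies

$$|x_k^{(2)}|+|\varphi_k-\psi(x_k)|+\|g_k-\nabla\psi(x_k)\|=O(\epsilon_j).\tag{3.10}$$

Take $\epsilon_0$ so small that the left side is at most $\eta4^{-j-2}$. Now let $i<l$, with $i$ in block $j$. There are two cases.

Case (i): the steps from $i$ to $l$ include a complete transfer. Then they include that of block $j$ or $j+1$, and

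$$x_l^{(3)}-x_i^{(3)}\ge2^{-j-1}-O(\epsilon_j)\ge2^{-j-2}.$$

Comparison with $\psi$ through (3.10) gives (3.3) for this pair, in both orders, with constant $5\eta$.

Case (ii): they include no complete transfer. Then they meet at most one crossing. Their directions are within $O(\epsilon_0)$ of one of two fixed orthogonal unit vectors, so their total length is at most $2\|x_l-x_i\|$. Lemma 3.3 gives (3.3) with constant $16\eta$.

Since $20\cdot16\eta=2(1-\delta)$, Lemma 3.2(ii) gives a function that reproduces the run. By (3.9), $\limsup\|g_k\|\ge G(1/2)>0$. □

### 3.5. A convex quartic with an open set of bad starting points

The experiments of [1] use $\gamma_k=\delta_1(1+5k)^{-\zeta}$ with $\zeta\in\{0.25,0.4,0.99\}$. The next theorem covers all three choices.

**Theorem 3.4** Let $\Delta_k\equiv0$, and suppose that $k^\zeta\gamma_k$ has a finite positive limit, where $0<\zeta<\ln3$. For all sufficiently small $b>0$, Algorithm 2.1 applied to

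$$f(x)=\frac1\tau\Big(\frac{b^9}2(x^{(1)})^2-x^{(1)}+\frac14(x^{(2)})^4\Big)$$

converges to a nonstationary point from every $x_0\in(-1,1)\times(b/2,b)$.

*Proof.* Here $o(1)$ denotes a quantity that tends to zero with $b$, uniformly in $k$ and $x_0$. Put

$$\xi_k=x_k^{(2)},\qquad h_k=\xi_k-\xi_{k+1},\qquad\Lambda_k=\xi_k^2+\xi_k\xi_{k+1}+\xi_{k+1}^2,\qquad\Gamma_k=(2\gamma_1\cdots\gamma_k)^{1/k}.$$

By Stirling's formula, $\Gamma_k/\gamma_k\to e^\zeta$. Hence $B=1+2\sup_k\Gamma_k/\gamma_{k+2}$ is finite. Let $N\le\infty$ be the first index with $\xi_{N+1}\le0$.

All first trial steps considered below lie in a strip $|x^{(2)}|=O(b)$. There $\nabla^2f=o(1)$, so they are accepted. We have $g_k=(-\alpha_k,\xi_k^3)$ with $\alpha_k=1-b^9x_k^{(1)}$, and

$$\lambda_k=\frac{b^9(s_k^{(1)})^2+\Lambda_k(s_k^{(2)})^2}{\|s_k\|^2},\qquad\mu_k=\frac{(\Lambda_k-b^9)s_k^{(1)}s_k^{(2)}}{\|s_k\|^2}.\tag{3.11}$$

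The first step is $s_0=(\alpha_0,-\xi_0^3)$, and $\Lambda_0\xi_0^6\asymp b^8$. So (3.1) gives $z_1=-(1+o(1))\gamma_1/\xi_0^3$. For $k\ge1$, with $v_k=-1/z_k$,

$$s_k=\frac{v_k}{1+v_k^2}\big(\alpha_kv_k-\xi_k^3,\ -\alpha_k-\xi_k^3v_k\big).\tag{3.12}$$

*A scalar recursion.* We prove by induction that $|x_k^{(1)}|\le3$ and $0<v_k\le4Bb$ for all finite $k$ with $1\le k\le N$, and that for $1\le k<N$,

$$\gamma_{k+1}h_{k+1}=(1+o(1))\Lambda_kh_k=(1+o(1))(\xi_k^3-\xi_{k+1}^3),\tag{3.13}$$

$$\Lambda_k\le(1+o(1))\Gamma_k.\tag{3.14}$$

The first two bounds hold at $k=1$. Whenever they hold, (3.12) gives $h_k=(1+o(1))v_k>0$. In particular, $\gamma_1h_1=(1+o(1))\xi_0^3$.

Let $k<N$. Then $h_k<\xi_k$, so $v_k\le2\xi_k$ and $|s_k^{(1)}|\le3\xi_kh_k$. Summing the last inequality over the steps so far keeps $|x_{k+1}^{(1)}|\le3$. Since $\Lambda_k\ge\xi_k^2$, formula (3.11) gives $\lambda_k=(1+o(1))\Lambda_k$ and $\mu_k=o(1)$.

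Moreover, $\Lambda_k/\gamma_{k+1}\le B$. For $k=1$ this holds because $b$ is small. For $k>1$ it follows from $\Lambda_k\le\Lambda_{k-1}\le2\Gamma_{k-1}$. Formula (3.1) now reads

$$v_{k+1}=\frac{\lambda_kv_k/\gamma_{k+1}}{1-\mu_kv_k(1+\lambda_k/\gamma_{k+1})}=(1+o(1))\frac{\Lambda_kv_k}{\gamma_{k+1}}.$$

This proves $0<v_{k+1}\le4Bb$ and (3.13).

Multiply the relations (3.13) for the indices $1,\dots,k$, and use $\Lambda_1\ge\dots\ge\Lambda_k$. We get

$$\frac{\big((1-o(1))\Lambda_k\big)^kh_1}{\gamma_2\cdots\gamma_k}\le\gamma_{k+1}h_{k+1}\le(1+o(1))\xi_0^3\le2\gamma_1h_1.$$

This is (3.14), and the induction is complete.

*The iterates never cross the axis.* Since $e^\zeta<3$, we can choose $\theta\in(0,1)$ with $3\theta^3>e^\zeta$. Choose an integer $J$ with $1-\theta^J\ge\sqrt\theta$. Then choose $n_0\ge2$ such that

$$\Gamma_{n-1}\le3\theta^3\gamma_n,\qquad\gamma_{n+J}\ge\sqrt\theta\,\gamma_n\qquad(n\ge n_0).$$

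These choices do not depend on $b$. By (3.13), $h_k=O(b^3)$ for $k\le n_0$. So for small $b$, we have $N>n_0$ and $\xi_{n_0+1}>\theta\xi_{n_0}$.

Suppose that $N<\infty$. For $n_0\le n<N$, relations (3.13), (3.14) and $3\xi_n^2\le\Lambda_{n-1}$ give

$$\sum_{k=n+1}^N\gamma_kh_k\le(1+o(1))\xi_n^3\le\theta^2\gamma_n\xi_n.\tag{3.15}$$

We show by backward induction that $\xi_{n+1}\le\theta\xi_n$ for $n_0\le n\le N$. This is clear for $n=N$. Assume it for $n+1,\dots,N$, and put $n'=\min\{N,n+J\}$. Then $\xi_{n'+1}\le\theta^J\xi_{n+1}$, and so

$$\sum_{k=n+1}^N\gamma_kh_k\ge\gamma_{n'}(\xi_{n+1}-\xi_{n'+1})\ge\theta\gamma_n\xi_{n+1}.$$

Together with (3.15), this gives $\xi_{n+1}\le\theta\xi_n$. At $n=n_0$ we have a contradiction.

Hence $N=\infty$ and $\sum h_k\le b$. As $|s_k^{(1)}|\le3bh_k$ for $k\ge1$, the iterates converge. At the limit $|x^{(1)}|\le3$, so the first component of the gradient is $-1+o(1)$. □

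### 3.6. The exact thresholds

**Theorem 3.5** Fix the parameters of Algorithms 2.1 and 2.2, with $\delta\tau<1$. Consider all dimensions, objectives and starting points that satisfy (A1) and (A2). For Algorithm 2.1:

(i) $\|g_k\|\to0$ holds for all of them if and only if $\inf\Delta_k>0$.

(ii) $\liminf\|g_k\|=0$ holds for all of them if and only if $\sum\Delta_k^2=\infty$.

(iii) $\|g_k\|\to0$ holds for all convex ones if and only if $\sum\Delta_k=\infty$.

For Algorithm 2.2, consider the minimax problems in which the $f_i$ have locally Lipschitz gradients and $F$ has bounded level sets. Then $\liminf\|\nabla_x\tilde F(x_{k+1},t_k)\|=0$ holds for all of them if and only if $\sum\Delta_k^2=\infty$. It holds for all those with convex $f_i$ if and only if $\sum\Delta_k=\infty$.

*Proof.* Sufficiency follows from Theorems 2.1–2.3. Necessity in (i), (ii) and (iii) follows from Theorems 3.3, 3.1 and 3.2, respectively. For the minimax statements, take $f$ from Theorem 3.1 or 3.2 and put $f_i=f-i$. Then $\tilde F(\cdot,t)-f$ is constant for each $t$, so the two algorithms generate the same iterates. □

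## 4. Concluding remarks

When $\delta\tau<1$, the conclusion $\|g_k\|\to0$ of [1] cannot be extended to any nonincreasing threshold that tends to zero. The conclusion for minimax problems can be extended. For thresholds of order $k^{-a}$, it is guaranteed exactly when $a\le1/2$, and for convex components exactly when $a\le1$. The sign of the curvature explains the gap: negative curvature lets a stalled run reverse its direction, while positive curvature forces it to continue almost straight ahead.

The functions in Theorems 3.1–3.3 have the regularity assumed in [1], but we have not shown that they can be chosen twice continuously differentiable. We also do not know whether Theorem 3.3 holds in the plane, or whether the rate (2.9) is optimal.
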